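\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emax}{E_{\max}}

\title{On Mediated Team Contracts and Densest Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contracts for a team of agents with hidden binary actions, working on a project that succeeds or fails. Optimal deterministic contracts are intractable in this model: they admit no finite approximation ratio for graph supermodular rewards, no PTAS for gross substitutes, and no $o(\sqrt n)$ ratio for subadditive rewards. We solve the problem over the larger class of \emph{mediated} contracts. Here the principal commits to a lottery over teams and payments, and tells each agent only whether to work. Payments are nonnegative and their total never exceeds the realized reward.

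For every monotone reward function $f$, we prove that the optimal utility is $\max_S f(S)/(1+w(S))$, where the additive weights $w$ are the least fixed point of an explicit map. For graphs this is a densest subgraph problem with no size constraint. We compute an \emph{exactly} optimal mediated contract in polynomial time for all nonnegatively weighted hypergraph rewards, for gross substitutes, and, with demand queries, for all subadditive rewards. It always earns at least as much as the best deterministic contract. For classes closed under scaling and adding additive functions, we characterize tractability: it holds if and only if demand queries for $f$ and its marginals are tractable.

We also determine the optimal utility when the agents play the worst equilibrium. If the agents can be recruited one at a time, it equals the utility under the best equilibrium, up to an arbitrarily small loss. Finally, we show that hardness returns if each agent sees his own share, or if $f$ is an arbitrary supermodular function.
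\end{abstract}

\section{Introduction}

Contract theory asks how to pay for work that cannot be observed. The question is especially delicate for teams, where one outcome has to motivate many people \cite{Hol82}. Its computational study began with Babaioff, Feldman and Nisan \cite{BFN06}.

In the now standard model of D\"utting et al.\ \cite{DEFK23}, each of $n$ agents either works, at cost $c_i$, or shirks. If the set $S$ works, the project succeeds with probability $f(S)$ and then yields a reward of $1$. A deterministic contract promises each agent a share of this reward. Agent $i\in S$ needs the share $c_i/f_i(S)$, where $f_i(S)$ is his marginal contribution. The principal therefore maximizes
\begin{equation}\label{eq:det}
\Big(1-\sum_{i\in S}\frac{c_i}{f_i(S)}\Big)f(S).
\end{equation}

Deo-Campo Vuong, Dughmi, Patel and Prasad \cite{DDPP24} found a sharp divide for supermodular $f$. If one agent controls all the actions, the optimal contract can be found in polynomial time. If each action belongs to a different agent, it is NP-hard to decide whether \eqref{eq:det} can be positive, even when $f$ counts the edges of a graph. They related this difficulty to densest $k$-subgraph. Teams are now known to be hard for substitutes as well \cite{DEFK25,FSS26}.

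A principal who can commit has more options than a deterministic contract. She can randomize, and she can instruct the agents privately \cite{Mye82,RO10,CBCG24}. Consider four agents on a cycle. Each edge whose endpoints both work adds $1/6$ to the success probability, and effort costs $1/12$. No set makes \eqref{eq:det} positive. Now let the principal secretly draw one of five equally likely states. In one state she asks everyone to work and keeps the reward. In each of the others she asks one agent and his two neighbors to work, and that agent receives the whole reward. An agent who is asked to work will be the paid one with probability $1/4$, and then his effort is worth $1/3$ to him. So he obeys, and the principal earns $2/15$ without ever paying more than the project produces.

In this work we determine the best contract of this kind for every monotone reward function. Enlarging the set of contracts turns out to remove the hardness for most of the standard reward classes. For these classes, a principal who can keep a lottery secret can efficiently earn at least the maximum of \eqref{eq:det}, even where she cannot approximate that maximum by a deterministic contract.

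\subsection*{Our Results and Techniques}

Throughout, the outcome is binary, all parties are risk neutral, and payments come out of the realized reward. The principal can commit to her lottery, and the agents do not share their private instructions. Actions are binary except in Section~\ref{sec:many}.

\subsubsection*{Structure}

In \eqref{eq:det} the set $S$ has two jobs. It produces the principal's reward, and it is the setting in which each agent's effort is tested. Mediation separates them. There is one production team, and each agent has an \emph{audit team} in which he alone is paid. The members of an audit team need incentives too, so audits call for further audits. The total burden $w_i$ of employing agent $i$ obeys the recursion below.

\medskip\noindent
\textbf{Main Result 1 (Theorem~\ref{thm:structure}):} For every monotone $f$, the optimal mediated contract earns
\[
\max_{S}\frac{f(S)}{1+w(S)},\qquad\text{where $w$ is the least solution of}\quad
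w_i=\min_{S\ni i}\frac{c_i\,(1+w(S))}{f_i(S)}.
\]
It is a lottery over at most $n+1$ states, in each of which one party receives the whole reward.

\subsubsection*{Algorithms}

Each optimization in this formula is a ratio problem with no side constraint, and such problems reduce to demand queries. We show that the converse also holds.

\medskip\noindent
\textbf{Main Result 2 (Theorems~\ref{thm:alg} and~\ref{thm:converse}):} An optimal mediated contract can be computed in polynomial time from value queries and demand queries for $f$ and its marginals $f_1,\dots,f_n$. On any class closed under scaling and adding additive functions, the problem is solvable in polynomial time if and only if these demand queries are.

\medskip
Table~\ref{tab} lists the consequences. The hypergraph result extends to ordered effort levels, and to agents who each produce a scalar performance from combinatorial actions with supermodular returns (Section~\ref{sec:many}). This puts the single-agent problem and the graph rewards of \cite{DDPP24} under one algorithm. The new difficulty there is that upward deviations destroy the supermodularity of the separation problem. We ignore them, and afterwards let the agents deviate upward until they stop.

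\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Rewards & Queries & Deterministic contracts & Mediated (this paper)\\
\hline
Graph, hypergraph & value & no finite ratio \cite{DDPP24} & exact\\
Additive & value & NP-hard; FPTAS \cite{DEFK23} & exact\\
Gross substitutes & value & no PTAS \cite{FSS26} & exact\\
Submodular & value & ratio $6.128$ \cite{FSS26} & ratio $\frac{e}{e-1}+\epsilon$, tight\\
Submodular & value, demand & ratio $3.287$ \cite{FSS26}; no PTAS \cite{DEFK25} & exact\\
Subadditive & value, demand & ratio $\Theta(\sqrt n)$ \cite{DEFK23,EFMS26} & exact\\
\hline
\end{tabular}
\caption{Polynomial time guarantees, assuming $P\ne NP$. Each column is measured against its own optimum. The mediated optimum is at least the deterministic one.}
\label{tab}
\end{table}

\subsubsection*{Equilibrium Selection}

Complementarities create bad equilibria, and ruling them out is normally expensive \cite{Win04,HLR21}. Call an agent \emph{recruitable} if his marginal contribution to some set of previously recruited agents, possibly empty, exceeds his cost.

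\medskip\noindent
\textbf{Main Result 3 (Theorem~\ref{thm:unique}):} For every monotone $f$, the supremum of what the principal can guarantee in \emph{all} equilibria is the optimal mediated utility on the recruitable agents. It is approached by games that are solved by iterated strict dominance.

\subsubsection*{Limits}

Two hardness results mark the limits of the approach.

\medskip\noindent
\textbf{Main Result 4 (Theorems~\ref{thm:transparent} and~\ref{thm:oracle}):} If every agent learns his own share before acting, it is NP-hard to decide whether the principal can earn anything, even for graphs with uniform costs. For general supermodular rewards, listing the states of a profitable mediated contract takes exponential time with value and demand queries for $f$.

\subsection*{Related Work}

\paragraph{Combinatorial Contracts}
The single-agent model is due to \cite{DEFK21}, and its supermodular case was solved in \cite{DDPP24,DFG24}. For teams on unweighted graphs, with rewards normalized by $\binom n2$, there is an additive PTAS for uniform costs \cite{DDPP24} and for arbitrary costs \cite{PS24}. Mixed and correlated equilibria of a \emph{fixed} contract are studied in \cite{BFN10,DEFK26}. Theorem~\ref{thm:transparent} covers those equilibria, so they do not remove the hardness for graphs.

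\paragraph{Mediation}
Mediated contracts are not our invention. They go back to Myerson \cite{Mye82}. The device of secretly making one agent the residual claimant is due to Rahman and Obara \cite{RO10}; see also \cite{Rah12}. These papers ask which behavior can be implemented. The closest work to ours is by Cacciamani, Bernasconi, Castiglioni and Gatti \cite{CBCG24}, who study such contracts with no cap on payments. They show that the gain over deterministic contracts is unbounded and that the optimum need not be attained. They approach it with a linear program that lists all action profiles, of which our setting has $2^n$. We use their model and linearization, and add limited liability for the principal in the manner of Innes \cite{Inn90}. Our contributions are the formula for the optimum, its complexity for succinct rewards, and the worst-equilibrium theorem.

\paragraph{Unique Implementation}
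Winter \cite{Win04} and Halac, Lipnowski and Rappoport \cite{HLR21} make work the only equilibrium when agents know their own bonuses. Our ranks follow the contagion arguments of \cite{Rub89,HLR21,MOT24}. The idea that richer contracts can remove the cost of coordination also appears in this literature; see the discussion in \cite{HLR21}, and \cite{PaS25}. We obtain the exact value under two-sided limited liability, for all monotone rewards.

\paragraph{Other Related Work}
Our recursion is a Leontief substitution system. The fact that audit teams can be chosen independently of the production team is an instance of the non-substitution phenomenon \cite{Sam51,Vei68}. Densest subgraph without a size constraint is solvable by minimum cuts \cite{Gol84}. Applying the ellipsoid method to the dual of an obedience program is familiar from correlated equilibria \cite{PR08}.

\section{Preliminaries}

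\paragraph{The Multi-Agent Model}
The agents are $N=\{1,\dots,n\}$, with costs $c_i>0$. The reward function $f:2^N\to[0,1]$ is monotone and $f(\emptyset)=0$. We write $f_i(S)=f(S\cup\{i\})-f(S\setminus\{i\})$, and $v(S)=\sum_{i\in S}v_i$ for a vector $v$.

\paragraph{Reward Functions}
A function $f$ is \emph{subadditive} if $f(S\cup T)\le f(S)+f(T)$. It is \emph{submodular} if every $f_i$ is nonincreasing, and \emph{supermodular} if every $f_i$ is nondecreasing. We call $f$ \emph{doubly supermodular} if $f$ and all the $f_i$ are supermodular. Every \emph{hypergraph} reward $f(S)=\sum_{e\subseteq S}a_e$ with $a_e\ge0$ is doubly supermodular. In the uniform cost graph problem of \cite{DDPP24}, called U-GSC, $f(S)=|E(S)|/\emax$ with $\emax=\binom n2$, and we write the common cost as $c/\emax$.

\paragraph{Schemes and Mediated Contracts}
A \emph{scheme} is a publicly known, finitely supported distribution over signals $(\sigma_1,\dots,\sigma_n)$ and shares $t\in\mathbb R^n_{\ge0}$ with $t(N)\le1$. Agent $i$ sees only $\sigma_i$, and the agents then act simultaneously. If $S$ works, agent $i$ gets $t_if(S)-c_i\one[i\in S]$. The principal gets $t_0f(S)$, where $t_0=1-t(N)$. Equilibrium means Bayes--Nash equilibrium, possibly mixed.

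\begin{definition}[Mediated Contract]
A mediated contract is a finitely supported distribution over pairs $(S,t)$, with $t\ge0$, $t(N)\le1$ and $t_i=0$ for $i\notin S$, such that
\begin{equation}\label{eq:ic}
\Ex\big[\one[i\in S]\,(t_if_i(S)-c_i)\big]\ge0\qquad\text{for all }i\in N.
\end{equation}
Its utility is $\Ex[t_0f(S)]$, and $\OPT$ denotes the largest such utility.
\end{definition}

If each agent is told only whether he is in $S$, then \eqref{eq:ic} makes obedience an equilibrium. An optimal deterministic contract is a mediated contract supported on one point, so $\OPT$ is at least the maximum of \eqref{eq:det}.

A \emph{state} is a pair $(o,S)$ with $o\in S\cup\{0\}$. In this state $S$ works and the \emph{owner} $o$ receives the whole reward. Owner $0$ is the principal. Consider the following program over distributions $\mu$ on states:
\begin{equation}\label{eq:P}
\max\ \sum_S\mu(0,S)f(S)\quad\text{s.t.}\quad
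\sum_{S\ni i}\mu(i,S)f_i(S)\ \ge\ c_i\sum_{(o,S):\,i\in S}\mu(o,S)\quad\forall i\in N.
\end{equation}

\begin{observation}\label{obs:rev}
The value of \eqref{eq:P} is $\OPT$, and no equilibrium of any scheme gives the principal more.
\end{observation}
\begin{proof}
Let $S$ be the random set of workers in an equilibrium. No agent gains by always shirking, which is exactly \eqref{eq:ic}. Handing the shares of agents outside $S$ to the principal preserves \eqref{eq:ic} and does not hurt her. Now replace $(S,t)$ by the state $(o,S)$ with probability $t_o$. By linearity this gives a feasible point of \eqref{eq:P} with the same utility. Conversely, every feasible point is a mediated contract.
\end{proof}

\paragraph{Oracles}
A \emph{value query} returns $f(S)$. A \emph{demand query} takes prices $p\ge0$ and returns a maximizer of $f(S)-p(S)$. A \emph{marginal demand query} takes $i$ and $p\ge0$ and returns a maximizer of $f_i(T)-p(T)$ over $T\subseteq N\setminus\{i\}$. Costs and values of $f$ are rational. Polynomial time means polynomial in $n$ and a given bound on their bit length. We use three known facts.
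\begin{enumerate}
\item[(F1)] A supermodular function on $2^N$, or on a product of finite chains, can be maximized with value queries in strongly polynomial time \cite{GLS88,Sch00}.
\item[(F2)] Gross substitutes functions are submodular, and their demand queries can be answered in polynomial time with value queries \cite{PL17}.
\item[(F3)] Suppose a linear program has a finite optimum, constraints of polynomial bit length, and a polynomial time separation oracle. Then an optimal solution of its dual, with polynomial support, can be found in polynomial time \cite[Chapter 6]{GLS88}.
\end{enumerate}

\section{Optimal Mediated Contracts and Densest Subgraphs}

\subsection{Problem Structure}

Suppose the principal wants agent $i$ to work in one more unit of probability mass, and pays for this in the state $(i,S)$. She must give that state mass $c_i/f_i(S)$. Every member of $S$, including $i$, works in this new mass and must be paid for it in turn. This motivates the following definition.

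\begin{definition}[Audit Prices]
For $w\in[0,\infty]^n$ let
\[
\Psi_i(w)=\min\Big\{\frac{c_i\,(1+w(S))}{f_i(S)}\ :\ i\in S\subseteq N,\ f_i(S)>0\Big\},
\qquad D(w)=\max_{S\subseteq N}\frac{f(S)}{1+w(S)}.
\]
An empty minimum is $\infty$, and a ratio with infinite denominator is $0$. The \emph{audit prices} $w^*$ are the least fixed point of $\Psi$.
\end{definition}

\begin{theorem}[Structure Theorem]\label{thm:structure}
For every monotone $f$, the audit prices exist and $\OPT=D(w^*)$. Let $U=\{i:w_i^*<\infty\}$. Let $T_0\subseteq U$ attain $D(w^*)$, and let $T_i$ attain $\Psi_i(w^*)$ for each $i\in U$. Then some optimal contract is supported on the states $(o,T_o)$ with $o\in U\cup\{0\}$.
\end{theorem}

\subsection{Building Blocks}

The proof has two halves. A vector with $w\le\Psi(w)$ bounds $\OPT$ from above, and a vector with $w\ge\Psi(w)$ bounds it from below. Neither half uses $f\le1$.

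\begin{lemma}\label{lem:upper}
Let $w\in[0,\infty)^n$ satisfy $w_if_i(S)\le c_i(1+w(S))$ whenever $i\in S$. Then $\OPT\le D(w)$.
\end{lemma}
\begin{proof}
Take any mediated contract. Multiply \eqref{eq:ic} by $w_i/c_i$ and sum over $i$ to get
\[
\Ex[w(S)]\le\Ex\Big[\sum_{i\in S}t_i\,\frac{w_if_i(S)}{c_i}\Big]\le\Ex\big[(1-t_0)(1+w(S))\big].
\]
This rearranges to $\Ex[t_0(1+w(S))]\le1$. Since $f(S)\le D(w)(1+w(S))$ for every $S$, we obtain $\Ex[t_0f(S)]\le D(w)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $U\subseteq N$ and $w\in(0,\infty)^U$. Suppose each $i\in U$ has a set $T_i$ with $i\in T_i\subseteq U$ and
\[
w_if_i(T_i)\ge c_i(1+w(T_i)).
\]
Then for every $T_0\subseteq U$, some mediated contract supported on the states $(o,T_o)$ has utility at least $f(T_0)/(1+w(T_0))$.
\end{lemma}
\begin{proof}
Let $s_i=c_i/f_i(T_i)>0$, so that $s_iw(T_i)\le w_i-s_i$. Define vectors in $\mathbb R_{\ge0}^U$ by
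\[
u^0_j=\one[j\in T_0],\qquad u^{m+1}_j=\sum_{i\in U:\,j\in T_i}s_iu^m_i.
\]
Then
\[
w\cdot u^{m+1}=\sum_{i\in U}u_i^m\,s_i\,w(T_i)\le w\cdot u^m-s\cdot u^m.
\]
Telescoping gives $\sum_m s\cdot u^m\le w(T_0)$. In particular, $u=\sum_mu^m$ is finite.

Give the state $(0,T_0)$ weight $1$, and give the state $(i,T_i)$ weight $y_i=s_iu_i$. Summing the recursion shows that
\[
u_j=\one[j\in T_0]+\sum_{i\in U:\,j\in T_i}y_i,
\]
which is the total weight of the states in which $j$ works. As $y_jf_j(T_j)=c_ju_j$, the normalized weights are feasible for \eqref{eq:P}. The total weight is $1+s\cdot u\le1+w(T_0)$, which gives the claimed utility.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The map $\Psi$ is monotone and continuous on $[0,\infty]^n$. Let $w^0=0$ and $w_i^{m+1}=\min\{\Psi_i(w^m),m+1\}$. By induction, $w^m\le w^{m+1}\le\Psi(w^m)$, and every fixed point of $\Psi$ dominates every $w^m$. By continuity the limit $w^*$ is a fixed point, so it is the least one. Its entries are positive because the costs are.

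Each $w^m$ is finite and satisfies the hypothesis of Lemma~\ref{lem:upper}. Hence $\OPT\le\lim_mD(w^m)=D(w^*)$. For $i\in U$ we have $w^*(T_i)<\infty$, so $T_i\subseteq U$. Sets not contained in $U$ have ratio $0$, so $D(w^*)$ is attained inside $U$. Lemma~\ref{lem:lower} now gives a contract of the stated form with utility at least $D(w^*)$.
\end{proof}

The theorem shows where the difficulty of \eqref{eq:det} comes from. Take a set $S$ whose shares $s_i=c_i/f_i(S)$ sum to less than $1$. Apply Lemma~\ref{lem:lower} with $U=T_0=T_i=S$ and $w_i=s_i/(1-s(S))$. The resulting bound is exactly \eqref{eq:det}. So the deterministic problem is the mediated one with the added requirement that all the teams coincide.

\begin{corollary}\label{cor:subadd}
If $f$ is subadditive, then $w_i^*=c_i/(f(\{i\})-c_i)$ when $f(\{i\})>c_i$, and $w^*_i=\infty$ otherwise. One can take $T_i=\{i\}$.
\end{corollary}
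\begin{proof}
Subadditivity gives $f_i(S)\le f(\{i\})$. So $\Psi_i(w)=c_i(1+w_i)/f(\{i\})$, read as $\infty$ if $f(\{i\})=0$.
\end{proof}

\begin{example}
Consider U-GSC on a $d$-regular graph with $c<d/(d+1)$. On a constant vector $a\one$, the minimum in $\Psi_i$ is attained by the closed neighborhood of $i$ and equals $c(1+(d+1)a)/d$. Thus every audit price is $a^*=c/(d-c(d+1))$. Since $|E(S)|\le d|S|/2$, we get $\OPT=f(N)/(1+na^*)$. For $K_{n/2,n/2}$ and $c=1/2$ this tends to $1/6$. Deterministic contracts earn nothing on this instance, by Theorem~\ref{thm:transparent} with $k=3$.
\end{example}

\section{Efficient Contracts for the Multi-Agent Model}

\subsection{A Polynomial Time Algorithm}

We avoid iterating $\Psi$, which may converge slowly, and separate over the inequalities of Lemma~\ref{lem:upper} in a rescaled form.

\begin{theorem}[Exact Algorithm]\label{thm:alg}
For every monotone $f$, an optimal mediated contract can be computed in polynomial time with value, demand and marginal demand queries.
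\end{theorem}
\begin{proof}
Give the $i$-th constraint of \eqref{eq:P} the multiplier $p_i/c_i$. The dual minimizes $z$ over $p\ge0$ subject to
\begin{align*}
f(S)-p(S)&\le z&&\text{for all }S,\\
(p_i/c_i)f_i(S)-p(S)&\le z&&\text{for all }i\text{ and all }S\ni i.
\end{align*}
One demand query finds a most violated constraint of the first kind. These constraints include $z\ge0$, which implies the constraints of the second kind for any $i$ with $p_i=0$. If $p_i>0$, a most violated constraint for $i$ is given by $S=T\cup\{i\}$, where $T$ answers the marginal demand query at prices $(c_i/p_i)p$. Program \eqref{eq:P} is feasible and bounded, so (F3) returns an optimal solution of it.
\end{proof}

\begin{corollary}\label{cor:classes}
For arbitrary positive costs, an optimal mediated contract can be computed in polynomial time
\begin{enumerate}
\item with value queries, if $f$ is doubly supermodular, and in particular for hypergraphs of any rank;
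\item with value and demand queries, if $f$ is subadditive;
\item with value queries, if $f$ is gross substitutes.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case (F1) answers both kinds of demand query. If $f$ is subadditive, then $T=\emptyset$ answers every marginal demand query. The third case follows from the second and (F2).
\end{proof}

For submodular rewards without demand queries, the structure theorem gives the exact approximation threshold. The proof is in Appendix~\ref{app:submod}.

\begin{theorem}\label{thm:submod}
Fix $\epsilon>0$. For submodular $f$, a mediated contract with utility at least $(1-1/e-\epsilon)\OPT$ can be computed in polynomial time with value queries. Achieving $(1-1/e+\epsilon)\OPT$ is NP-hard, even for coverage functions.
\end{theorem}

\subsection{The Oracles Are Necessary}

Let $\mathcal F$ be a class of encoded reward functions that can be evaluated in polynomial time. Call $\mathcal F$ \emph{closed} if it has the following property. Given $f\in\mathcal F$, a nonnegative rational additive function $a$, and a rational $\beta>0$ with $\beta(f+a)\le1$, one can compute in polynomial time an encoding of $\beta(f+a)$ as a member of $\mathcal F$.

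\begin{theorem}[Characterization]\label{thm:converse}
Let $\mathcal F$ be closed. Optimal mediated contracts for $\mathcal F$, with arbitrary positive costs, can be computed in polynomial time if and only if demand and marginal demand queries for $\mathcal F$ can.
\end{theorem}

The idea is to add a large additive term to $f$. This makes small audit teams optimal, so that the costs can be used to set the audit prices.

\begin{proof}
One direction is Theorem~\ref{thm:alg}. For the other, suppose we can compute $\OPT$. Scaling the reward and the costs by a common factor scales $\OPT$ by that factor. So we may use functions $f'=f+a$ that exceed $1$. The given function $f$ is at most $1$, and we assume $n\ge2$.

Let $g$ be $f$ or $1+f_i$. It suffices to decide, for positive prices $p$ and a threshold $z>0$, whether some set $S$ has $g(S)-p(S)>z$. To see this, add $\eta2^j$ to each price $p_j$, for a small enough $\eta>0$ of polynomial bit length. The prices become positive, and the maximizer becomes unique and remains optimal for the original prices. The maximum is a nonnegative rational of polynomial bit length, so binary search finds it exactly. An element belongs to the maximizer if and only if raising its price lowers the maximum.

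\emph{Demand queries.} Let $M=2+z+\max_jp_j$, and set
\[
f'(S)=f(S)+M|S|,\qquad w_j=\frac{M+p_j}{z},\qquad c_j=\frac{w_j\,f'(\{j\})}{1+w_j}.
\]
The choice of $M$ gives $1+w_j\le Mw_l$ for all $j,l$. So if $S$ contains $j$ and some $l\ne j$, then
\[
\frac{f'_j(S)}{1+w(S)}\le\frac{M+1}{1+w_j+w_l}\le\frac{M}{1+w_j}\le\frac{c_j}{w_j}.
\]
For $S=\{j\}$ the two ends are equal. Lemmas~\ref{lem:upper} and~\ref{lem:lower} both apply, so $\OPT=\max_Sf'(S)/(1+w(S))$. This exceeds $z$ if and only if $f(S)-p(S)>z$ for some $S$.

\emph{Marginal demand queries.} Fix $i$, and call $T\subseteq N\setminus\{i\}$ a \emph{witness} if $1+f_i(T)-p(T)>z$. Let $P=p(N\setminus\{i\})$ and $p_{\min}=\min_{j\ne i}p_j$. Set
\[
M=\max\Big\{\frac2z,\ \frac{z+2P}{p_{\min}^2}\Big\},\qquad\theta=\frac1{2+MP},\qquad
f'(S)=f(S)+\one[i\in S]+Mp(S\setminus\{i\}).
\]
Let $w_i=\theta$ and $c_i=\theta z/(1+\theta)$. For $j\ne i$ let
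\[
w_j=\frac{(1+\theta)p_j}{z},\qquad c_j=w_j\max_{S\in\{\{j\},\{i,j\}\}}\frac{f'_j(S)}{1+w(S)},
\]
and let $T_j$ attain this maximum. Put $\rho=f'(N)/(1+w(N))$. We check three facts.
\begin{enumerate}
\item[(a)] For $S=T\cup\{i\}$, we have $w_if'_i(S)>c_i(1+w(S))$ if and only if $T$ is a witness. Indeed, the two sides equal $\theta(1+f_i(T))$ and $\theta(z+p(T))$.
\item[(b)] For $j\ne i$ and $S\ni j$, we have $w_jf'_j(S)\le c_j(1+w(S))$, with equality at $T_j$. Only sets containing some $l\notin\{i,j\}$ need an argument. For these, $1+w_j\le(z+2P)/z\le Mp_jw_l$, and so
\[
\frac{f'_j(S)}{1+w(S)}\le\frac{Mp_j+1}{1+w_j+w_l}\le\frac{Mp_j}{1+w_j}\le\frac{c_j}{w_j}.
\]
\item[(c)] $\max_Sf'(S)/(1+w(S))=\rho$. We have $f'(N)\le2+MP$ and $1+w(N)=(1+\theta)(z+P)/z$. Hence $\rho w_i\le1$, and $\rho w_j\le p_j(2+MP)/(z+P)\le Mp_j$ for $j\ne i$. So $f'(S)-\rho w(S)$ is nondecreasing in $S$, and it equals $\rho$ at $S=N$.
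\end{enumerate}
If there is no witness, Lemma~\ref{lem:upper} gives $\OPT\le\rho$. If $T$ is a witness, put $T_i=T\cup\{i\}$ and lower $w_i$ slightly, keeping the costs and the other weights fixed. The strict inequality in (a) survives, and the hypothesis of Lemma~\ref{lem:lower} still holds for each $j\ne i$. That lemma with $T_0=N$ gives $\OPT>\rho$. So comparing $\OPT$ with $\rho$ decides whether a witness exists.
\end{proof}

\subsection{Agents with Many Actions}\label{sec:many}

Now let agent $i$ choose a level $x_i\in\{0,\dots,m_i\}$ at cost $c_i(x_i)\ge0$, with $c_i(0)=0$. Let the success probability $f(x)$ be nondecreasing. Schemes are defined as before. We call $f$ doubly supermodular if it is supermodular and each increment $x_{-i}\mapsto f(a+1,x_{-i})-f(a,x_{-i})$ is supermodular.

\begin{theorem}\label{thm:levels}
For doubly supermodular $f$, a scheme and an equilibrium that maximize the principal's utility can be computed with value queries, in time polynomial in $n$, $\max_im_i$ and the bit length.
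\end{theorem}
\begin{proof}
Consider distributions $\mu$ on pairs $(o,x)$ with $o\in\{0,\dots,n\}$. Maximize $\sum_x\mu(0,x)f(x)$ subject only to the \emph{downward} constraints: for all $i$ and all levels $b<a$,
\begin{equation}\label{eq:down}
\sum_{x:\,x_i=a}\Big(\mu(i,x)\big(f(x)-f(b,x_{-i})\big)-\big(c_i(a)-c_i(b)\big)\sum_o\mu(o,x)\Big)\ge0.
\end{equation}
In an equilibrium of any scheme, agent $i$ cannot gain by playing $b$ whenever he would have played $a$. Drawing the owner as in Observation~\ref{obs:rev}, we see that this program bounds the principal's utility from above.

Let $\lambda_{iab}\ge0$ be the multipliers of \eqref{eq:down}, and put $P_j(a)=\sum_{b<a}\lambda_{jab}(c_j(a)-c_j(b))$. The dual constraints are
\[
f(x)-\sum_jP_j(x_j)\le z,\qquad
\sum_{b<x_i}\lambda_{ix_ib}\big(f(x)-f(b,x_{-i})\big)-\sum_jP_j(x_j)\le z.
\]
The first left side is supermodular in $x$. For fixed $i$ and $x_i$, the second is a nonnegative combination of increments minus a separable function, so it is supermodular in $x_{-i}$. By (F1) and (F3) we obtain an optimal $\mu$ with polynomial support.

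Use $\mu$ as a scheme in which agent $i$ receives the signal $x_i$ and the owner receives the reward. Start from the strategies $\tau_i(a)=a$. While some agent is not best responding at some signal $a$, change $\tau_i(a)$ to a best response. We claim that no agent ever gains, at any signal, from lowering his level. Initially this is \eqref{eq:down}. While the claim holds, every change is a strict increase. After a change, the claim holds at the changed signal, since the new level is a best response. That agent's other signals are unaffected. For every other agent, supermodularity makes lowering his level weakly less attractive than before. This proves the claim.

The process therefore stops at an equilibrium after at most $\sum_im_i(m_i+1)$ changes. The owners are unchanged and levels have only risen, so the principal earns at least the value of the program.
\end{proof}

\begin{corollary}\label{cor:unify}
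Suppose agent $i$ chooses a subset $S_i$ of his own action set $A_i$, with positive additive costs. Let the success probability be $F(g_1(S_1),\dots,g_n(S_n))$. Assume each $g_i:2^{A_i}\to[0,1]$ is monotone and supermodular with $g_i(\emptyset)=0$, and $F$ is multilinear with nonnegative coefficients and $F(1,\dots,1)\le1$. Then an optimal scheme and equilibrium can be computed in polynomial time with value queries to $F$ and the $g_i$.
\end{corollary}
\begin{proof}
At any signal, agent $i$ maximizes $\alpha g_i(S_i)-c(S_i)$, where $\alpha\in[0,1]$ is the conditional expectation of $t_i\,\partial_iF$. Let $\Phi_i(\alpha)$ be the maximizer with the largest $g_i$. By \cite[Section 3]{DDPP24}, these sets form a chain of at most $|A_i|+1$ sets, which can be listed in polynomial time. Restrict each agent to his chain. The restricted reward and its increments are nonnegative combinations of products of nonnegative nondecreasing functions of single coordinates. They are thus supermodular, and Theorem~\ref{thm:levels} applies. Each chain contains a best response to every $\alpha$, so the output is an equilibrium of the unrestricted game.

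For optimality, take any equilibrium of any scheme. At each signal, replace the agent's play by $\Phi_i(\alpha)$, where $\alpha$ is the value he faced there. No $g_i$ decreases. Hence the principal's utility does not decrease, and each $\alpha$ becomes some $\alpha'\ge\alpha$. The set $\Phi_i(\alpha)$ is weakly preferred to all lower sets of the chain at $\alpha$, and so also at $\alpha'$. Summing over the signals mapped to the same set gives \eqref{eq:down}. The value of the restricted program is therefore at least the utility we started from.
\end{proof}

\section{Contracts with a Unique Equilibrium}

We return to binary actions and an arbitrary monotone $f$, and now let the agents play the equilibrium that is worst for the principal.

\begin{definition}[Recruitable Agents]
Start from $K=\emptyset$. While some $i\notin K$ has $f_i(T)>c_i$ for some $T\subseteq K$, add $i$ to $K$. The final set $K$ does not depend on the order. Let $\OPT(K)$ be the optimal mediated utility when only the agents in $K$ are present.
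\end{definition}

For subadditive $f$, Corollary~\ref{cor:subadd} gives $\OPT(K)=\OPT$. For a connected weighted graph whose edges are each worth more than the cost of either endpoint, one agent with a vertex weight above his cost makes $K=N$. With no such agent $K$ is empty, as in U-GSC, where it is always an equilibrium for everyone to shirk.

\begin{theorem}[Worst Equilibrium]\label{thm:unique}
Let $f$ be monotone.
\begin{enumerate}
\item Every scheme has an equilibrium in which the principal earns at most $\OPT(K)$.
\item For every rational $\epsilon\in(0,1)$, there is a scheme in which iterated removal of strictly dominated actions leaves one action at each signal, and the principal earns $(1-\epsilon)\OPT(K)$. With the queries of Theorem~\ref{thm:alg}, a description of it can be computed in time polynomial in the input size and the bit length of $\epsilon$.
\end{enumerate}
\end{theorem}

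An agent cares about the behavior of others only in states that he owns. We attach a random rank to each instruction, so that the owner outranks his teammates. Each rank then works because the one below it does. The lowest rank is rare, so it is cheap to motivate separately.

\begin{proof}
For the first part, force the agents outside $K$ to shirk, and take an equilibrium of the remaining finite game. An agent $i\notin K$ has $t_if_i(S)\le c_i$ for every $S\subseteq K$, so shirking is a best response for him. This is therefore an equilibrium of the whole game. By Observation~\ref{obs:rev}, applied to the agents in $K$, it earns at most $\OPT(K)$.

For the second part we may assume $K\ne\emptyset$, since otherwise the principal can pay nothing. Label $K=\{1,\dots,m\}$ in order of recruitment. Each $i\in K$ has a set $Q_i$ with $i\in Q_i\subseteq\{1,\dots,i\}$ and $f_i(Q_i)>c_i$. Define $\nu_m,\dots,\nu_1$ in turn by
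\[
\nu_i\big(f_i(Q_i)-c_i\big)=1+c_i\sum_{j>i}\nu_j,
\]
and then multiply them by the factor $\gamma>0$ that makes their sum $1$. Since $i\in Q_j$ implies $j\ge i$,
\begin{equation}\label{eq:slack}
\nu_if_i(Q_i)-c_i\sum_{j:\,i\in Q_j}\nu_j\ge\gamma\qquad\text{for all }i\in K.
\end{equation}
Let $\mu$ be an optimal solution of \eqref{eq:P} on $K$, and let $R=\lfloor2/(\epsilon\gamma)\rfloor+1$. The scheme has two branches.
\begin{itemize}
\item With probability $1-\epsilon$, draw $(o,S)\sim\mu$ and, independently, $r$ uniformly from $\{1,\dots,R\}$. The owner is $o$. If $o$ is an agent, he receives the signal $r$. All other members of $S$ receive $r-1$.
\item With probability $\epsilon$, draw $j\sim\nu$. Independently, let $r=0$ with probability $1/2$, and otherwise draw $r$ uniformly from $\{1,\dots,R\}$. The owner is $j$, and all members of $Q_j$ receive $r$.
\end{itemize}
Every other agent receives the signal $\bot$. Such an agent is never the owner, so shirking is strictly dominant at $\bot$.

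We show that agent $i\in K$ works at signal $r$, by induction on $(r,i)$ in lexicographic order. Whenever he owns the reward at this signal, his teammates either have signal $r-1$, or have signal $r$ and a smaller label. By induction they all work, and all other agents shirk. When he is not the owner, his payoff does not depend on the others. So his gain from working is the same against all surviving strategies. We compute this gain multiplied by the probability of the signal.

Let $G_i=\sum_{S\ni i}\mu(i,S)f_i(S)$, let $a_i=\Pr_\mu[o=i]$, and let $b_i=\Pr_\mu[i\in S,\ o\ne i]$. The first branch contributes
\[
\frac{1-\epsilon}{R}\Big(\one[r\ge1]\,(G_i-c_ia_i)-\one[r\le R-1]\,c_ib_i\Big).
\]
For $r\ge1$ this is nonnegative, because $\mu$ is feasible for \eqref{eq:P}. For $r=0$ it is at least $-1/R$, because $c_i<1$. By \eqref{eq:slack}, the second branch contributes at least $\epsilon\gamma/(2R)>0$ for $r\ge1$, and at least $\epsilon\gamma/2>1/R$ for $r=0$. The gain is strictly positive in both cases, which completes the induction.

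The principal earns $\OPT(K)$ in the first branch and nothing in the second. To compute $K$ and the sets $Q_i$, use marginal demand queries with price $0$ on the agents recruited so far and price $2$ on the others. Price $2$ also restricts the queries of Theorem~\ref{thm:alg} to $K$. The sums $\sum_{j\ge i}\nu_j$ obey an affine recursion of length $m$, so $\nu$, $\gamma$ and $R$ have polynomial bit length.
\end{proof}

\section{Hardness Beyond Our Assumptions}

\subsection*{Agents Who See Their Own Shares}

Call a scheme \emph{transparent} if each $t_i$ is determined by $\sigma_i$. Such a scheme may still be randomized, correlated, and private. We show that the Tur\'an reduction of \cite{DDPP24} extends to all transparent schemes. So our algorithms depend on hiding each agent's own share from him.

\begin{theorem}\label{thm:transparent}
Consider U-GSC on a graph $G$ with $c=(k-2)/(k-1)$ and $k\ge3$. Some transparent scheme has an equilibrium with positive utility for the principal if and only if $G$ has a $k$-clique. Deciding this is therefore NP-hard.
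\end{theorem}
\begin{proof}
A $k$-clique can be incentivized deterministically with total share $k(k-2)/(k-1)^2<1$.

Suppose $G$ has no $k$-clique, and let $S$ be the set of workers in an equilibrium of a transparent scheme. If agent $i$ works with positive probability at $\sigma_i$, then $t_i>0$ and $\Ex[\deg_S(i)\mid\sigma_i]\ge c/t_i$. Given $\sigma_i$, his own randomization is independent of the other agents' actions. Multiply by the probability that he receives $\sigma_i$ and works, and sum over signals and agents:
\[
\Ex\big[2|E(S)|\big]\ge c\,\Ex\Big[\sum_{i\in S}\frac1{t_i}\Big].
\]
Tur\'an's theorem gives $2|E(S)|\le c|S|^2$. For $S\ne\emptyset$, Cauchy--Schwarz gives $\sum_{i\in S}1/t_i\ge|S|^2/(1-t_0)$. These bounds are consistent only if $t_0=0$ whenever $S\ne\emptyset$. So the principal earns nothing.
\end{proof}

\subsection*{General Supermodular Rewards}

Supermodularity of $f$ alone does not suffice in Corollary~\ref{cor:classes}.

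\begin{theorem}\label{thm:oracle}
Consider a randomized algorithm with value and demand queries that outputs a mediated contract by listing its support. Suppose that, for every supermodular $f$ and uniform costs admitting a profitable deterministic contract, its output has positive utility with probability at least $1/2$. Then its worst-case running time is $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Let every cost be $\delta=1/n^2$, and choose a set $H$ of size $\lfloor n/2\rfloor$ uniformly at random. Define
\[
f(S)=\delta\Big(\frac{|S|(|S|+1)}2+\one[S=H]\Big).
\]
For $i\in S$ we have $f_i(S)=\delta(|S|+\one[S=H]-\one[S\setminus\{i\}=H])\ge0$. Every second difference of $f$ lies in $\{0,\delta,2\delta\}$. So $f$ is monotone and supermodular, and $f\le1$. The set $H$ needs total share $|H|/(|H|+1)<1$, so it is profitable.

In a mediated contract that never uses $H$, we always have $f_i(S)\le\delta|S|$ for $i\in S$. Summing \eqref{eq:ic} over $i$ gives $\Ex[|S|]\le\Ex[(1-t_0)|S|]$, so the utility is $0$. The algorithm must therefore list $H$.

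By (F1), we may simulate each demand query with polynomially many value queries. Suppose the resulting algorithm queries and lists at most $q$ sets in total. Fix its random bits, and run it on the function without the term $\one[S=H]$, stopping it if it exceeds $q$ sets. Unless $H$ is one of these sets, the run on $f$ is identical and fails. So it succeeds with probability at most $q/\binom n{\lfloor n/2\rfloor}$.
\end{proof}

\section{Open Problems and Future Directions}

Our algorithms are weakly polynomial. Can the audit prices of a weighted graph be computed in strongly polynomial time? This would match the single-agent guarantee of \cite{DDPP24}.

Corollary~\ref{cor:unify} requires each agent to affect the others through one number. With general supermodular interactions between actions, deterministic contracts are inapproximable even for two agents \cite{EFMS26}. We do not know how much mediation helps in that model, or in its submodular counterpart.

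Finally, our contracts put substantial risk on the agents and rely on their not comparing instructions. It would be useful to know which results survive risk aversion, or communication within small groups.

\appendix
\section{Proof of Theorem~\ref{thm:submod}}\label{app:submod}

\paragraph{Algorithm}
Corollary~\ref{cor:subadd} gives $U$ and $w^*$ explicitly. Sviridenko's algorithm \cite{Svi04} maximizes a monotone submodular function under one knapsack constraint within a factor $1-1/e$. Run it on $U$ with the constraint $1+w^*(S)\le(1+\epsilon)^j$, for each $j=0,\dots,\lceil\log_{1+\epsilon}(1+w^*(U))\rceil$, and keep the set with the best ratio $f(S)/(1+w^*(S))$.

Let $T_0$ attain $D(w^*)$. For the least $j$ that makes $T_0$ feasible, the output $S$ satisfies $f(S)\ge(1-1/e)f(T_0)$ and $1+w^*(S)\le(1+\epsilon)(1+w^*(T_0))$. So the best ratio is at least $(1-1/e-\epsilon)\OPT$. By Lemma~\ref{lem:lower}, solving \eqref{eq:P} on the states $(0,S)$ and $(i,\{i\})$, $i\in U$, gives a contract with at least this utility.

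\paragraph{Hardness}
We use the following form of Feige's theorem \cite{Fei98}, proved in \cite{EFS24}. Fix a small $\eta>0$. Given an integer $k$ and a coverage function $f\le1$ with $f(\{i\})=1/k$ for all $i$, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item Some set of size $k$ has value $1$.
\item Every set of size $\beta k$ with $\beta\le2$ has value at most $1-e^{-\beta}+\eta$.
\end{enumerate}
Fix a rational $\gamma\ge1/(e-2)$, and give every agent the cost $\gamma/(k(k+\gamma))$. By Corollary~\ref{cor:subadd}, every audit price is $\gamma/k$. In the first case $\OPT\ge1/(1+\gamma)$. In the second case, the tangent at $\beta=1$ gives
\[
1-e^{-\beta}\le\frac{e-2+\beta}{e}\le\frac{e-2}{e}\,(1+\gamma\beta).
\]
So sets with $\beta\le2$ have ratio at most $(e-2)/e+\eta$. Larger sets have ratio at most $1/(1+2\gamma)\le(e-2)/e$. Hence $\OPT\le(e-2)/e+\eta$ by Theorem~\ref{thm:structure}. As $\eta\to0$ and $\gamma\to1/(e-2)$, the quotient of the two bounds tends to $1-1/e$. \qed

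\end{document}
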